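\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{center}
{\Large \bf Shares Allocation with Far-Sighted Players:}

\vspace{5pt}

{\Large \bf An Exact Convergence Criterion}

\vspace{5pt}

{\Large \bf for the Decomposable Penalty Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In the decomposable penalty method for games with joint constraints, a regulator divides the resources into shares, fines overshoots, and revises the shares after each round. We ask what happens when the players foresee these revisions. We give a necessary and sufficient condition on the discount factors and the regulator's parameters under which the shares converge along every open-loop equilibrium of every monotone game. A regulator who treats all players alike has this guarantee exactly when they are equally patient. Foresight then improves the worst-case rate of the method. Individual penalty parameters compensate for all differences in patience if and only if there are at most seven players. For decomposable optimization problems, convergence holds with no condition on the parameters.
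\end{abstract}

\section{Introduction} \label{s1}

Games whose players draw on common resources have been studied at least since Rosen \cite{Ros65}. In the model used here, each of $l\geq 2$ players picks a strategy $x_i\in X_i\subset\mathbb{R}^{n_i}$, receives a payoff $f_i(x)$, and consumes a bundle $h_i(x_i)\in\mathbb{R}^m$. The feasible profiles form the set
$$
D=\Big\{x\in X=X_1\times\dots\times X_l \ \Big|\ \sum_{i=1}^l h_i(x_i)\leq b\Big\}.
$$
Given numbers $\rho_i>0$, a point $x^*\in D$ is a {\em Rosen equilibrium} with weights $1/\rho_i$ if
\begin{equation} \label{eq:1.1}
\sum_{i=1}^l \rho_i^{-1}\big[f_i(x^*)-f_i(x^*_{-i},x_i)\big]\geq 0 \quad \forall x\in D.
\end{equation}
Every such point is a generalized Nash equilibrium. If the weights are equal, we call it {\em normalized}.

Konnov \cite{Kon20} proposed a mechanism that leads independent players to a normalized equilibrium. It builds on right-hand side decomposition \cite{KL65,Kon16}. A regulator announces a partition of $b$ into shares and a fine for exceeding one's share. The players reach a Nash equilibrium of the penalized game, and the regulator tries another partition. The right partition solves a master variational inequality, whose mapping is co-coercive for monotone games.

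This description presumes that the players treat each trial as if it were the last. However, the regulator moves resources towards those who overshoot most, so a fine paid today buys a larger share tomorrow. {\em Does the method still work when the players know this?}

The incentive itself is the familiar ratchet effect. Weitzman \cite{Wei80} showed that a single firm whose target follows its past performance acts as if it faced a reduced price. B\"ohringer and Lange \cite{BL05} found that updating emission allowances by a common rule can rescale the permit price without distorting the allocation. Our description of stationary states is of the same kind. Allocation by past sales is studied in \cite{LL12}. Manipulation of decomposition algorithms is treated in \cite{TFL13}, where it is removed by additional transfers, and repeated reallocation by one-shot equilibria is analyzed in \cite{CHSV24}. The closest convergence theory known to us is that of Carlson and Haurie \cite{CH96}, who proved a turnpike property of open-loop equilibria under strict diagonal concavity. We assume no strictness and allow arbitrary individual discount factors.

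In this paper we determine exactly for which discount factors and parameters of the regulator the shares converge in all monotone games (Theorems \ref{thm:3.1} and \ref{thm:4.1}). The criterion requires equal effective penalties, and it bounds by $4$ the gap between the arithmetic and harmonic means of certain patience indices. When it fails, even a strongly monotone quadratic game can cycle. When the players interact only through the constraints, no criterion is needed (Theorem \ref{thm:3.2}). For equally patient players we obtain a rate of convergence that improves with their patience and is asymptotically sharp up to an absolute constant (Theorem \ref{thm:5.1}).

All results concern open-loop equilibria, quadratic fines and compact strategy sets. The penalty parameters are fixed along a path and are sent to infinity afterwards. We make no claims about equilibria in history-dependent strategies.

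\section{Shares Allocation with Far-Sighted Players} \label{s2}

The following assumption is in force throughout the paper.

\medskip
\noindent {\bf (A1)} {\em The sets $X_i$ are convex and compact, and $D$ is nonempty. Each $f_i:X\to\mathbb{R}$ is continuous, and concave in $x_i$. The components $h_{ij}:\mathbb{R}^{n_i}\to\mathbb{R}$ of $h_i$ are convex.}
\medskip

For $y=(y_1,\ldots,y_l)\in\mathbb{R}^{ml}$ we put
$$
s(y)=\sum_{i=1}^l y_i-b, \qquad U=\{u\in\mathbb{R}^{ml} \mid s(u)=0\},
$$
and we write $h(x)=(h_1(x_1),\ldots,h_l(x_l))$. Take the quadratic penalty in \cite[Section 3]{Kon20}, with no further restrictions on the shares. The {\em penalized problem} with parameter $\tau$ then asks for $(x,u)\in X\times U$ such that $x$ is a Nash equilibrium for the payoffs
\begin{equation} \label{eq:2.1}
f_i(x)-\frac{\tau}{2}\big\|[h_i(x_i)-u_i]_+\big\|^2,
\end{equation}
and the overshoots $[h_i(x_i)-u_i]_+$ are the same for all $i$. The latter requirement is the master variational inequality on $U$. The projection method with unit step for this inequality is
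\begin{equation} \label{eq:2.2}
y_i^t=u_i^t+[h_i(x_i^t)-u_i^t]_+, \qquad u_i^{t+1}=y_i^t-s(y^t)/l,
\end{equation}
where $x^t$ is a Nash equilibrium for \eqref{eq:2.1} at $u=u^t$. Here $y_i^t$ is the point nearest to $u_i^t$ that covers the player's consumption. We regard it as the player's {\em request}. The next shares equal the requests less equal parts of the total deficit.

We now let the players choose their requests, and we allow the regulator to treat the players differently. Fix discount factors $\beta_i\in[0,1)$, penalty parameters $\tau_i>0$, and fractions $\theta_i>0$ with $\sum_i\theta_i=1$. In round $t=0,1,\ldots$ player $i$ picks $(x_i^t,y_i^t)$ from the closed convex set
$$
Z_i=\{(x_i,y_i)\in X_i\times\mathbb{R}^m \mid h_i(x_i)\leq y_i\}
$$
and pays $\frac{\tau_i}{2}\|e_i^t\|^2$, where $e_i^t=y_i^t-u_i^t$. Starting from $u^0\in U$, the regulator sets
\begin{equation} \label{eq:2.3}
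u_i^{t+1}=y_i^t-\theta_i s(y^t).
\end{equation}
We call the regulator {\em standard} if $\tau_i=\tau$ and $\theta_i=1/l$ for all $i$. With the convention $y^{-1}=u^0$ we have
\begin{equation} \label{eq:2.4}
e_i^t=y_i^t-y_i^{t-1}+\theta_i s(y^{t-1}), \qquad \sum_{i=1}^l e_i^t=s(y^t) \qquad (t\geq 0).
\end{equation}

A {\em plan} of player $i$ is a bounded sequence in $Z_i$. A profile of plans is an {\em equilibrium path} from $u^0$ if, for all $i$ and $T\geq0$, player $i$ cannot increase
$$
\sum_{t\geq T}\beta_i^{t-T}\Big[f_i(x^t)-\frac{\tau_i}{2}\|e_i^t\|^2\Big]
$$
by changing his or her plan from round $T$ on. The other plans stay fixed, the shares follow \eqref{eq:2.3}, and $0^0=1$. For positive discount factors this is the usual open-loop Nash equilibrium. For myopic players ($\beta_i=0$) and a standard regulator it is exactly method \eqref{eq:2.2}.

Our results depend on the parameters through the numbers
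\begin{equation} \label{eq:2.5}
\gamma_i=\beta_i(1-\theta_i), \qquad \rho_i=\tau_i\theta_i(1-\gamma_i), \qquad a_i=\frac{1+\gamma_i}{2(1-\gamma_i)}\geq\frac12 .
\end{equation}
We call $\rho_i$ the {\em effective penalty} and $a_i$ the {\em patience index} of player $i$.

Let $K$ be the set of triples $(x,y,\lambda)$ such that, for each $i$, we have $(x_i,y_i)\in Z_i$, $\lambda_i\in\mathbb{R}^m$, and
\begin{equation} \label{eq:2.6}
f_i(x_{-i},x_i')-f_i(x)\leq\langle\lambda_i,y_i'-y_i\rangle \quad \forall (x_i',y_i')\in Z_i.
\end{equation}
This set is closed. Taking $x_i'=x_i$ in \eqref{eq:2.6} gives
\begin{equation} \label{eq:2.7}
\lambda_i\geq 0, \qquad \langle\lambda_i,y_i-h_i(x_i)\rangle=0.
\end{equation}

\begin{lemma} \label{lm:2.1}
A profile of plans is an equilibrium path if and only if $(x^t,y^t,\lambda^t)\in K$ for all $t\geq0$, where
\begin{equation} \label{eq:2.8}
\lambda_i^t=\tau_i(e_i^t-\gamma_i e_i^{t+1}).
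\end{equation}
\end{lemma}
{\bf Proof.} Let player $i$ switch to $(\tilde x_i^t,y_i^t+\eta^t)$ for $t\geq T$, and put $\eta^{T-1}=0$. By \eqref{eq:2.4}, $e_i^t$ changes by $\eta^t-(1-\theta_i)\eta^{t-1}$. Expanding the squares and collecting the terms linear in each $\eta^t$, we find that the gain equals
$$
\sum_{t\geq T}\beta_i^{t-T}\Big[f_i(x_{-i}^t,\tilde x_i^t)-f_i(x^t)-\langle\lambda_i^t,\eta^t\rangle-\frac{\tau_i}{2}\|\eta^t-(1-\theta_i)\eta^{t-1}\|^2\Big].
$$
It is nonpositive if \eqref{eq:2.6} holds in every round. Conversely, let the player deviate in round $T$ only, by a fraction $\varepsilon$ of the way towards $(x_i',y_i')\in Z_i$. By concavity, the gain is at least
$$
\varepsilon\big[f_i(x_{-i}^T,x_i')-f_i(x^T)-\langle\lambda_i^T,y_i'-y_i^T\rangle\big]-O(\varepsilon^2).
$$
Letting $\varepsilon\to0$ gives \eqref{eq:2.6}. \QED

Since plans are bounded, \eqref{eq:2.7} and \eqref{eq:2.8} yield $\tau_ie_i^t=\sum_{k\geq0}\gamma_i^k\lambda_i^{t+k}\geq0$. So in equilibrium only requests above the share are ever fined. Unlike a myopic player, a far-sighted one may pay for a request that exceeds his or her consumption.

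For existence we use the Fan--Glicksberg theorem \cite{Gli52}: a set-valued self-mapping of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point if its graph is closed and its values are nonempty and convex.

\begin{proposition} \label{pro:2.1}
There is an equilibrium path from each $u^0\in U$.
\end{proposition}
{\bf Proof.} Let $c>0$ bound the absolute values of all components of $b$, of $u^0$, and of $h$ on $X$. Put
$$
\kappa=\min_i\theta_i(1-\gamma_i), \qquad \sigma_0=c(2/\kappa+l+1)/\kappa,
$$
and fix $N>\sigma_0+lc$. Let $Z_i^N$ be the part of $Z_i$ where no component of $y_i$ exceeds $N$. Introduce an agent for each pair $(i,t)$, who picks $(x_i^t,y_i^t)\in Z_i^N$ and receives
$$
f_i(x^t)-\frac{\tau_i}{2}\|e_i^t\|^2-\frac{\beta_i\tau_i}{2}\|e_i^{t+1}\|^2.
$$
This payoff is concave in the agent's own choice and continuous in the product topology. Hence the joint best reply mapping has a fixed point. By the second half of the proof of Lemma \ref{lm:2.1}, this point satisfies \eqref{eq:2.6}, \eqref{eq:2.8} with $Z_i^N$ in place of $Z_i$. It remains to show that the bound $N$ is never attained, since then \eqref{eq:2.6} extends to $Z_i$ by concavity.

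Fix one of the $m$ components and omit its index. Let $\sigma=\sup_{i,t}\max\{0,e_i^t/\theta_i\}$, which is finite. If $y_i^t>c$, the request can be lowered without changing $x_i^t$. Then $\lambda_i^t\leq0$, and so
\begin{equation} \label{eq:2.9}
e_i^t/\theta_i\leq\gamma_i\sigma\leq(1-\kappa)\sigma.
\end{equation}
If this happens for some $i$ in round $t$, then $s(y^t)\leq(1-\theta_i)\sigma+\theta_i\gamma_i\sigma\leq(1-\kappa)\sigma$ by \eqref{eq:2.4}. Otherwise $s(y^t)\leq(l+1)c$. Also $s(y^{-1})=0$. Therefore, if $y_i^t\leq c$, then \eqref{eq:2.4} and $y_i^{t-1}\geq-c$ give
$$
e_i^t/\theta_i\leq 2c/\kappa+(l+1)c+(1-\kappa)\sigma.
$$
Together with \eqref{eq:2.9}, this implies $\sigma\leq\sigma_0$. Finally,
$y_i^t=s(y^t)+b-\sum_{k\neq i}y_k^t\leq\sigma_0+lc<N$. \QED

We call $(x,y)$ a {\em stationary state} if $(x,y,\lambda)\in K$ with $\lambda_i=\rho_is(y)$. Its shares are $u_i=y_i-\theta_is(y)$. By Lemma \ref{lm:2.1}, repeating a stationary state gives an equilibrium path from these shares.

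\begin{proposition} \label{pro:2.2}
(i) Stationary states exist.

(ii) Let the regulator be standard and let all $\gamma_i$ equal $\gamma$. Then, for each stationary state, $(x,u)$ solves the penalized problem with parameter $(1-\gamma)\tau$.

(iii) Let $(x^k,y^k)$ be stationary for the penalty parameters $\nu_k\tau_i$, where $\nu_k\to+\infty$. Then each limit point of $\{x^k\}$ is a Rosen equilibrium with weights $1/\rho_i$.
\end{proposition}
{\bf Proof.} (i) The game with payoffs $f_i(x)-\frac{\rho_i}{2}\|[s(h(x))]_+\|^2$ is concave, so it has a Nash equilibrium $x$. Choose $y\geq h(x)$ with $s(y)=[s(h(x))]_+$. Since $y'\geq h(x')$ implies $\|s(y')\|\geq\|[s(h(x'))]_+\|$, the pair $(x_i,y_i)$ maximizes $f_i(x_{-i},x_i')-\frac{\rho_i}{2}\|s(y_{-i},y_i')\|^2$ over $Z_i$. The optimality condition is \eqref{eq:2.6} with $\lambda_i=\rho_is(y)$.

(ii) Myopic players facing the parameter $(1-\gamma)\tau$ have the same $\rho_i$, hence the same stationary states. So $(x,u)$ is a rest point of \eqref{eq:2.2} for this parameter, and all overshoots equal $s(y)/l$.

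(iii) Take $x\in D$ and use $(x_i,h_i(x_i))$ as the test point in \eqref{eq:2.6}. Since $s(y^k)\geq0$ by \eqref{eq:2.7}, we get
$$
\sum_i\rho_i^{-1}\big[f_i(x^k)-f_i(x_{-i}^k,x_i)\big]\geq\nu_k\langle s(y^k),s(y^k)-s(h(x))\rangle\geq\nu_k\|s(y^k)\|^2.
$$
The left side is bounded, so $s(h(x^k))\leq s(y^k)\to0$. Thus each limit point lies in $D$ and satisfies \eqref{eq:1.1}. \QED

With a standard regulator, $\rho_i$ is proportional to $1-\beta_i(1-1/l)$. A more patient player therefore gets a larger weight in \eqref{eq:1.1}, but any two weights differ by a factor less than $l$.

\section{Convergence of Equilibrium Paths} \label{s3}

For $x\in X$, let $F(x)$ be the set of vectors $q=(q_1,\ldots,q_l)$ such that
$$
f_i(x)-f_i(x_{-i},x_i')\geq\langle q_i,x_i'-x_i\rangle \quad \forall x_i'\in X_i,\ i=1,\ldots,l.
$$

\noindent {\bf (A2)} {\em The game is monotone, that is, $\langle q-q',x-x'\rangle\geq0$ whenever $q\in F(x)$ and $q'\in F(x')$.}
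\medskip

This holds if the Nikaido--Isoda bi-function is monotone, as in \cite{Kon20}. It also holds if the payoffs are differentiable and the mapping $(-\nabla_{x_i}f_i)_{i=1}^l$ is monotone.

\begin{lemma} \label{lm:3.1}
Under {\bf (A2)}, any two triples in $K$ satisfy $\langle\lambda-\lambda',y-y'\rangle\leq0$.
\end{lemma}
{\bf Proof.} By \eqref{eq:2.6} and \eqref{eq:2.7}, $x_i$ minimizes $-f_i(x_{-i},\cdot)+\langle\lambda_i,h_i(\cdot)\rangle$ over $X_i$. The second term is convex and finite on $\mathbb{R}^{n_i}$, so the subdifferential sum rule applies. It gives $q\in F(x)$ such that $-q_i$ is a subgradient of this term at $x_i$. Using \eqref{eq:2.7} again, we obtain
$$
\langle\lambda,y'-y\rangle\geq\langle\lambda,h(x')-h(x)\rangle\geq\langle q,x-x'\rangle.
$$
Add the same inequality with the triples interchanged. \QED

Consider the weighted arithmetic and harmonic means of the patience indices,
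$$
A=\sum_{i=1}^l\theta_ia_i, \qquad H=\Big(\sum_{i=1}^l\theta_i/a_i\Big)^{-1}\geq\frac12 .
$$
The convergence condition does not involve the game.

\medskip
\noindent {\bf (C)} \quad $\rho_1=\dots=\rho_l$ \quad {\em and} \quad $A-H\leq4$.
\medskip

To see where it comes from, we compare two equilibrium paths, the second marked by bars. Put
$$
v_i^t=(y_i^t-\bar y_i^t)/\theta_i, \qquad r^t=\sum_i\theta_iv_i^t \quad (t\geq-1), \qquad d_i^t=v_i^t-v_i^{t-1} \quad (t\geq0).
$$
For $d\in\mathbb{R}^{ml}$ write $\hat d=\sum_i\theta_id_i$, so that $\hat d^t=r^t-r^{t-1}$. By \eqref{eq:2.4}, $e_i^t-\bar e_i^t=\theta_i(d_i^t+r^{t-1})$. Since $1/(1-\gamma_i)=a_i+\frac12$ and $\gamma_i/(1-\gamma_i)=a_i-\frac12$, we have
\begin{align}
I_t&:=\sum_i\rho_i^{-1}\langle\lambda_i^t-\bar\lambda_i^t,y_i^t-\bar y_i^t\rangle \nonumber\\
&=\sum_i\theta_i\big\langle v_i^t,\,(a_i+\tfrac12)(d_i^t+r^{t-1})-(a_i-\tfrac12)(d_i^{t+1}+r^t)\big\rangle. \label{eq:3.1}
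\end{align}
Define
\begin{align}
B_t&=\sum_i\theta_i(a_i-\tfrac12)\langle v_i^{t-1},d_i^t+r^{t-1}\rangle, \nonumber\\
L_t&=\frac12\sum_i\theta_i\|v_i^{t-1}\|^2+\frac{2H+1}{4}\|r^{t-1}\|^2-B_t, \nonumber\\
Q(d,r)&=\sum_i\theta_ia_i\langle d_i,d_i+r\rangle+\|r\|^2-H\langle\hat d,r\rangle-\frac{2H+1}{4}\|\hat d\|^2. \label{eq:3.2}
\end{align}

\begin{lemma} \label{lm:3.2}
For an arbitrary sequence $\{v^t\}$, expression \eqref{eq:3.1} satisfies
\begin{equation} \label{eq:3.3}
I_t=L_{t+1}-L_t+Q(d^t,r^{t-1}).
\end{equation}
Moreover,
\begin{equation} \label{eq:3.4}
\begin{split}
Q(d,r)={}&\sum_i\theta_ia_i\Big\|d_i+\frac r2-\frac{H}{a_i}\Big(\hat d+\frac r2\Big)\Big\|^2\\
&+\frac{2H-1}{4}\|\hat d\|^2+\Big(1-\frac{A-H}{4}\Big)\|r\|^2.
\end{split}
\end{equation}
\end{lemma}
{\bf Proof.} Write $d=d^t$ and $r=r^{t-1}$. Then
\begin{align*}
I_t+B_{t+1}-B_t&=\sum_i\theta_i\big\langle a_id_i+\tfrac12(v_i^t+v_i^{t-1}),\,d_i+r\big\rangle\\
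&=\sum_i\theta_ia_i\langle d_i,d_i+r\rangle+\|r\|^2+\tfrac12\langle\hat d,r\rangle
+\tfrac12\sum_i\theta_i\big(\|v_i^t\|^2-\|v_i^{t-1}\|^2\big).
\end{align*}
Since $\|r^t\|^2-\|r\|^2=\|\hat d\|^2+2\langle\hat d,r\rangle$, this is \eqref{eq:3.3}. Next, by the definition of $H$, the sum in \eqref{eq:3.4} equals
$$
\sum_i\theta_ia_i\Big\|d_i+\frac r2\Big\|^2-H\Big\|\hat d+\frac r2\Big\|^2
=\sum_i\theta_ia_i\langle d_i,d_i+r\rangle-H\langle\hat d,\hat d+r\rangle+\frac{A-H}{4}\|r\|^2.
$$
Adding the other two terms of \eqref{eq:3.4} gives \eqref{eq:3.2}. \QED

We say that an equilibrium path {\em converges} if $y^t\to y^*$ for some $y^*$, and $(x^*,y^*)$ is stationary for each limit point $x^*$ of $\{x^t\}$. By \eqref{eq:2.3}, the shares then converge too.

\begin{lemma} \label{lm:3.3}
Suppose that, whenever a given equilibrium path is compared with a stationary one, we have $d^t\to0$ and $r^t\to0$, and $L_t$ has a limit. Then the path converges.
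\end{lemma}
{\bf Proof.} Comparison with any stationary state gives $y^t-y^{t-1}\to0$. Hence $\lambda_i^t-\rho_is(y^t)\to0$ by \eqref{eq:2.4} and \eqref{eq:2.8}. Since $K$ is closed, all limit points of $(x^t,y^t)$ are stationary. Now compare the path with one of them. The last two terms of $L_t$ tend to zero, so $\sum_i\theta_i\|v_i^t\|^2$ has a limit. A subsequence tends to zero, hence this limit is zero. \QED

\begin{theorem} \label{thm:3.1}
Let {\bf (A2)} and {\bf (C)} hold, and let $u^0\in U$. Then:

(i) every equilibrium path from $u^0$ converges;

(ii) all these paths have the same requests and shares.
\end{theorem}
{\bf Proof.} Compare any two equilibrium paths. The $\rho_i$ are equal, so $I_t\leq0$ by Lemma \ref{lm:3.1}. All terms in \eqref{eq:3.4} are nonnegative. By \eqref{eq:3.3}, the bounded sequence $\{L_t\}$ is nonincreasing, and $Q(d^t,r^{t-1})\to0$.

We claim that $r^t\to0$. This is clear if $A-H<4$. If $A-H=4$, the $a_i$ are not all equal, so $H>\frac12$ and $a_i\neq H$ for some $i$. Put $c=\frac12(H/a_i-1)\neq0$. From \eqref{eq:3.4} we get $r^t-r^{t-1}\to0$ and $d_i^t-cr^{t-1}\to0$. Hence, for each fixed $N$,
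$$
v_i^{t+N}-v_i^t-Ncr^t\to0 \quad \mbox{as } t\to\infty.
$$
Thus $\limsup\|r^t\|\leq2\sup_t\|v_i^t\|/(N|c|)$ for all $N$, which proves the claim. It follows that $\hat d^t\to0$, and then $d^t\to0$ by \eqref{eq:3.4}. Lemma \ref{lm:3.3} gives (i).

Now let both paths start from $u^0$. Then $v^{-1}=0$, $r^{-1}=0$ and $L_0=0$. Since $B_t\to0$, we have $\lim L_t\geq0$. Therefore $L_t=0$ and $Q(d^t,r^{t-1})=0$ for all $t$. If $A-H<4$, all $r^t$ vanish. If $A-H=4$, all $\hat d^t$ vanish, and again so do all $r^t$. Then \eqref{eq:3.4} gives $d^t=0$, whence $v^t=0$ for all $t$. \QED

By Proposition \ref{pro:2.2}(iii), under {\bf (C)} the limit states approach the set of normalized equilibria as the penalties are scaled up. So the method keeps its original purpose.

We next turn to decomposable optimization, the setting of \cite{KL65}. Here {\bf (C)} can be dropped. The proof compares each player's choice with an average of that player's past choices, formed with the player's own factor $\gamma_i$. This device is an instance of the multipliers of Zames and Falb \cite{ZF68}.

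\begin{theorem} \label{thm:3.2}
Let each $f_i$ depend on $x_i$ only. Then every equilibrium path converges, for all values of $\beta_i$, $\tau_i$ and $\theta_i$.
\end{theorem}
{\bf Proof.} Fix $i$. Put $\tilde y^0=y_i^0$, $\tilde f^0=f_i(x_i^0)$, $\xi^0=0$, and for $t\geq1$ let
$$
\tilde y^t=\gamma_i\tilde y^{t-1}+(1-\gamma_i)y_i^t, \quad
\tilde f^t=\gamma_i\tilde f^{t-1}+(1-\gamma_i)f_i(x_i^t), \quad
\xi^t=y_i^t-\tilde y^{t-1}.
$$
By \eqref{eq:2.6}, $\langle\lambda_i^t,y_i^t-y_i^k\rangle\leq f_i(x_i^t)-f_i(x_i^k)$ for $0\leq k<t$. Averaging with the weights that define $\tilde y^{t-1}$, we obtain
$$
\langle\lambda_i^t,\xi^t\rangle\leq f_i(x_i^t)-\tilde f^{t-1}=\frac{\tilde f^t-\tilde f^{t-1}}{1-\gamma_i}.
$$
Also $y_i^t-y_i^{t-1}=\xi^t-\gamma_i\xi^{t-1}$, so \eqref{eq:2.8} gives
$$
\langle e_i^t,y_i^t-y_i^{t-1}\rangle=\tau_i^{-1}\langle\lambda_i^t,\xi^t\rangle+\gamma_i\langle e_i^{t+1},\xi^t\rangle-\gamma_i\langle e_i^t,\xi^{t-1}\rangle.
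$$
All these sequences are bounded. By telescoping, the partial sums over $t\geq1$ of the left side are bounded above.

Write $s^t=s(y^t)$ and $E_t=\sum_i\theta_i^{-1}\|y_i^t-y_i^{t-1}\|^2$. The Cauchy--Schwarz inequality gives $\|s^t-s^{t-1}\|^2\leq E_t$. Hence, by \eqref{eq:2.4},
$$
\sum_i\theta_i^{-1}\langle e_i^t,y_i^t-y_i^{t-1}\rangle=E_t+\langle s^{t-1},s^t-s^{t-1}\rangle\geq\frac12\big(E_t+\|s^t\|^2-\|s^{t-1}\|^2\big).
$$
We conclude that $\sum_tE_t<\infty$.

Compare the path with a stationary one. Then $\sum_t\|d^t\|^2<\infty$. Since $f_i$ depends on $x_i$ only, adding inequalities \eqref{eq:2.6} for the two paths shows that each term in the definition of $I_t$ is nonpositive. By \eqref{eq:3.2}, $Q(d,r)\geq\frac12\|r\|^2-C\|d\|^2$ for some constant $C$. So \eqref{eq:3.3} yields
$$
L_{t+1}-L_t\leq C\|d^t\|^2-\tfrac12\|r^{t-1}\|^2.
$$
As $L_t$ is bounded, it has a limit, and $r^t\to0$. Lemma \ref{lm:3.3} completes the proof. \QED

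\section{Necessity of the Convergence Condition} \label{s4}

We construct games with two resources. Identify $\mathbb{R}^2$ with $\mathbb{C}$, and denote the conjugate transpose of $p\in\mathbb{C}^l$ by $p^\dagger$. For a complex number $z\neq0$ put
$$
\omega_i=\tau_i(1-\gamma_iz)\Big[p_i-z^{-1}\Big(p_i-\theta_i\sum_kp_k\Big)\Big], \qquad \Lambda(z,p)={\rm Re}\,(p^\dagger\omega).
$$

\begin{lemma} \label{lm:4.1}
Let $0<|z|\leq1$, $p_i\neq0$ for all $i$, and $\Lambda(z,p)<0$. Then there is a strongly monotone game satisfying {\bf (A1)}, with $m=2$, quadratic $f_i$ and linear $h_i$, in which $x^t=y^t=\varepsilon z^tp$ is an equilibrium path for all small $\varepsilon\geq0$. Its shares are
\begin{equation} \label{eq:4.1}
u_i^t=\theta_ib+\varepsilon z^{t-1}\Big(p_i-\theta_i\sum_kp_k\Big), \quad t\geq0.
\end{equation}
\end{lemma}
{\bf Proof.} Let $M_0$ be the $l\times l$ matrix with the entries $-\omega_i/p_{i+1}$ in positions $(i,i+1)$, indices taken modulo $l$, and zeros elsewhere. For $c>0$ put
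$$
M=M_0+c\,(I-pp^\dagger/\|p\|^2).
$$
Then $Mp=-\omega$, and the diagonal of $M$ is real and nonnegative. If $x=\zeta p+x'$ with $\zeta\in\mathbb{C}$ and $p^\dagger x'=0$, then
$$
{\rm Re}\,(x^\dagger Mx)\geq-\Lambda(z,p)|\zeta|^2-2\|M_0\|\,\|p\|\,|\zeta|\,\|x'\|+(c-\|M_0\|)\|x'\|^2.
$$
Fix $c$ so large that this form is positive definite.

Let $\mathbf{1}=(1,1)$. Take $X_i=\{x_i\in\mathbb{C} \mid |x_i|\leq2\}$, $h_i(x_i)=x_i$, $b=-\mathbf{1}$, and
$$
f_i(x)=\Big\langle\rho_i\mathbf{1}-\sum_{k\neq i}M_{ik}x_k,\,x_i\Big\rangle-\frac12M_{ii}|x_i|^2.
$$
The profile $x_i=b/l$ is feasible, so {\bf (A1)} holds. Since $\nabla_{x_i}f_i(x)=\rho_i\mathbf{1}-(Mx)_i$, the game is strongly monotone. The shares \eqref{eq:4.1} lie in $U$ and obey \eqref{eq:2.3}. Formula \eqref{eq:2.8} gives
$$
\lambda_i^t=\rho_i\mathbf{1}+\varepsilon z^t\omega_i=\nabla_{x_i}f_i(x^t).
$$
For small $\varepsilon$ we have $x^t\in X$ and $\lambda^t\geq0$ for all $t$. Then, for $(x_i',y_i')\in Z_i$,
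$$
f_i(x_{-i}^t,x_i')-f_i(x^t)\leq\langle\lambda_i^t,x_i'-x_i^t\rangle\leq\langle\lambda_i^t,y_i'-y_i^t\rangle,
$$
and Lemma \ref{lm:2.1} applies. \QED

A translation of the strategy sets makes all consumptions and $b$ positive, if desired.

\begin{theorem} \label{thm:4.1}
If {\bf (C)} fails, then some strongly monotone quadratic game with two linear joint constraints has an equilibrium path whose strategies and shares are periodic and not constant. Hence {\bf (C)} is necessary and sufficient for convergence of all equilibrium paths in all games satisfying {\bf (A1)} and {\bf (A2)}.
\end{theorem}
{\bf Proof.} It suffices to find a root of unity $z\neq1$ and a vector $p$ with $\Lambda(z,p)<0$. Indeed, after a small perturbation $p$ has no zero entries and is not a multiple of $(\theta_1,\ldots,\theta_l)$. Lemma \ref{lm:4.1} then gives the required path.

Suppose first that the $\rho_i$ are not all equal. For real $p$,
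$$
\Lambda(1,p)=\Big(\sum_i\rho_ip_i\Big)\Big(\sum_ip_i\Big).
$$
The two linear forms are independent, so the product is negative for some $p$. By continuity, $\Lambda(z,p)<0$ for all $z$ near $1$.

Now let $\rho_i=\rho$ for all $i$, and let $A-H>4$. For $|z|=1$, $z\neq1$, put
$$
v_i=\frac{1}{z-1}\Big[\frac{H}{a_i}\Big(z-\frac12\Big)-\frac12\Big], \qquad p_i=\theta_iv_i,
$$
and apply Lemma \ref{lm:3.2} to the sequence $v^t=z^tv$. Expression \eqref{eq:3.1} equals $\Lambda(z,p)/\rho$. Multiplication by $z$ is an isometry, so $L_t$ does not depend on $t$. Further, $r^0=1$, $d_i^1=(z-1)v_i$ and $\hat d^1=z-1$, so the sum in \eqref{eq:3.4} vanishes at $(d^1,r^0)$. Therefore
$$
\Lambda(z,p)/\rho=Q(d^1,r^0)=\frac{2H-1}{4}|z-1|^2+1-\frac{A-H}{4},
$$
which is negative for $z$ near $1$. \QED

\begin{corollary} \label{cor:4.1}
(i) For a standard regulator, {\bf (C)} holds if and only if $\beta_1=\dots=\beta_l$.

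(ii) Let $\theta_i=1/l$. If $l\leq7$, the choice $\tau_i=\tau/(1-\gamma_i)$ ensures {\bf (C)} for all discount factors. If $l\geq8$, there are discount factors for which no choice of the $\tau_i$ ensures {\bf (C)}.

(iii) For any $l$ and any discount factors, some choice of both $\theta_i$ and $\tau_i$ ensures {\bf (C)}.
\end{corollary}
{\bf Proof.} (i) The $\rho_i$ are equal exactly when the $\beta_i$ are, and then $A=H$.

(ii) The stated choice makes the $\rho_i$ equal, and $A-H$ does not depend on the $\tau_i$. Since $\frac12\leq a_i<l-\frac12$, we have $a_i+(2l-1)/(4a_i)\leq l$. Averaging gives the standard bound
$$
A-H\leq l-\Big(H+\frac{2l-1}{4H}\Big)\leq l-\sqrt{2l-1},
$$
which is less than $4$ for $l\leq7$. For $l\geq8$, take $\beta_1=\beta_2=0$ and let the other discount factors tend to $1$. Then $A\to l-\frac52+\frac2l$ and $H<l/4$. If $l\geq9$, the limit of $A-H$ exceeds $\frac34l-\frac52>4$. If $l=8$, it equals $\frac{23}{4}-\frac53=\frac{49}{12}>4$.

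(iii) Let $\theta_1\to1$. The $a_i$ stay bounded because $\gamma_i\leq\beta_i<1$, so $A-H\to0$. Then choose the $\tau_i$ to make the $\rho_i$ equal. \QED

One might hope that a cycling path is always accompanied by a convergent one with the same initial shares. The next result excludes this.

\begin{proposition} \label{pro:4.1}
Let {\bf (A2)} hold, let the regulator be standard, and let $|\beta_i-\beta_k|\leq1/(16l^2)$ for all $i,k$. Then all equilibrium paths from a given $u^0$ have the same requests and shares.
\end{proposition}
{\bf Proof.} Let $\Pi$ be the orthogonal projector onto the subspace $U-U$, and let $\Gamma$ multiply the $i$-th block of a vector by $\gamma_i$. For two paths from $u^0$ we have $e^t-\bar e^t=y^t-\bar y^t-\Pi(y^{t-1}-\bar y^{t-1})$. Put
$$
R=1+\frac{1}{2l}, \qquad \zeta^t=R^{-t}(y^t-\bar y^t), \qquad \sigma=\sum_{t\geq0}\|\zeta^t\|^2<\infty,
$$
and note that $\zeta^{-1}=0$. Summing the inequalities of Lemma \ref{lm:3.1} with weights $R^{-2t}/\tau$, we get
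$$
\sum_{t\geq0}\big\langle\zeta^t,\,\zeta^t-R^{-1}\Pi\zeta^{t-1}-R\Gamma\zeta^{t+1}+\Gamma\Pi\zeta^t\big\rangle\leq0.
$$
Replacing $\Gamma$ by $\gamma_1I$ changes the left side by at most $(1+R)\sigma/(16l^2)\leq3\sigma/(16l^2)$. After this replacement, the Cauchy--Schwarz inequality bounds it below by
$$
(1-R\gamma_1)\Big[(1-R^{-1})\sum_t\|\Pi\zeta^t\|^2+\sum_t\|\zeta^t-\Pi\zeta^t\|^2\Big]\geq\frac{\sigma}{2l(2l+1)}\geq\frac{\sigma}{5l^2}.
$$
Here we used $\gamma_1<1-1/l$. Since $\frac15>\frac{3}{16}$, it follows that $\sigma=0$. \QED

Thus, with a standard regulator and slightly different discount factors, Theorem \ref{thm:4.1} provides a game and initial shares from which {\em every} equilibrium path cycles.

\section{Rate of Convergence for Equally Patient Players} \label{s5}

In this section the regulator is standard, $\beta_i=\beta$ for all $i$, and $\gamma=\beta(1-1/l)$. Under {\bf (A2)}, Theorem \ref{thm:3.1} shows that $G_\beta(u^0)=-e^0$ is a well defined mapping on $U$. For $\beta=0$ it is the master mapping of \cite{Kon20}. The vector $u^{t+1}-u^t=\Pi e^t$ consists of the deviations of the $e_i^t$ from their mean, so its norm is the natural residual of the master problem.

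Apart from the component orthogonal to $U-U$, conditions \eqref{eq:2.6}, \eqref{eq:2.8} now form a second order difference inclusion of monotone type, and the comparison argument below is in the spirit of that theory \cite{Mor79,MM85}. For $\gamma=0$, estimate \eqref{eq:5.1} has the form of the classical proximal point bound \cite{BL78}. Put
$$
S_t(\gamma)=\sum_{j,k=0}^t\gamma^{|j-k|}.
$$

\begin{theorem} \label{thm:5.1}
Let {\bf (A2)} hold. Then:

(i) $G_\beta$ is co-coercive on $U$ with constant $1/2$, for all $\beta$ and $\tau$;

(ii) for every equilibrium path, the shares $\bar u$ of any stationary state, and all $t\geq0$,
\begin{equation} \label{eq:5.1}
\|u^{t+1}-u^t\|^2\leq\frac{\|u^0-\bar u\|^2}{S_t(\gamma)};
\end{equation}

(iii) for any $l$, $\beta$ and $\tau$, assertion (ii) fails for some monotone game if the right side of \eqref{eq:5.1} is multiplied by a constant less than $\exp(-1)$.
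\end{theorem}
{\bf Proof.} For two equilibrium paths put
$$
w^t=u^t-\bar u^t, \qquad \xi^t=\Pi(e^t-\bar e^t), \qquad \eta^t=e^t-\bar e^t-\xi^t,
$$
and $\delta_t=\|w^t\|^2-\|w^{t+1}\|^2$. Then $w^{t+1}=w^t+\xi^t$ and $y^t-\bar y^t=w^{t+1}+\eta^t$. All vectors $\eta^k$ are orthogonal to all $w^t$ and $\xi^t$. So Lemma \ref{lm:3.1} gives
$$
\langle w^{t+1},\xi^t-\gamma\xi^{t+1}\rangle+\langle\eta^t,\eta^t-\gamma\eta^{t+1}\rangle\leq0.
$$
We substitute the relations
\begin{gather*}
2\langle w^{t+1},\xi^t\rangle=\|\xi^t\|^2-\delta_t, \qquad 2\langle w^{t+1},\xi^{t+1}\rangle=-\|\xi^{t+1}\|^2-\delta_{t+1},\\
2\langle\eta^t,\eta^t-\gamma\eta^{t+1}\rangle\geq\|\eta^t\|^2-\gamma\|\eta^{t+1}\|^2.
\end{gather*}
For $c_t=\delta_t-\|\xi^t\|^2-\|\eta^t\|^2$ the result is $c_t\geq\gamma c_{t+1}+2\gamma\|\xi^{t+1}\|^2$. Since $\{c_t\}$ is bounded, iteration yields
\begin{equation} \label{eq:5.2}
\delta_t\geq\|e^t-\bar e^t\|^2+2\sum_{k>t}\gamma^{k-t}\|\xi^k\|^2.
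\end{equation}
In particular,
$$
-\langle e^0-\bar e^0,w^0\rangle=-\langle\xi^0,w^0\rangle=\tfrac12(\delta_0+\|\xi^0\|^2)\geq\tfrac12\|e^0-\bar e^0\|^2,
$$
which is (i).

A path with its first round removed is an equilibrium path from $u^1$. Applying \eqref{eq:5.2} to a path and this shift of it, we see that $\|u^{t+1}-u^t\|$ is nonincreasing. Now take the second path to be stationary. Then $\xi^k=u^{k+1}-u^k$, and
$$
\|u^0-\bar u\|^2\geq\sum_{j=0}^t\delta_j\geq\sum_{j=0}^t\Big(\|\xi^j\|^2+2\sum_{k=j+1}^t\gamma^{k-j}\|\xi^k\|^2\Big)\geq S_t(\gamma)\|\xi^t\|^2.
$$
This proves (ii).

For (iii), take $p=(1,\ldots,1,1-l)$ and fix $c\in(0,1)$. For large $t$, let $z$ have modulus $1-1/(2t)$ and argument $\phi$, where $\phi^2=c(1-\gamma)/((1+\gamma)t)$. Then
$$
\frac{\Lambda(z,p)}{\tau\|p\|^2}=1+\gamma-\big(\gamma|z|+|z|^{-1}\big)\cos\phi=-\frac{(1-c)(1-\gamma)}{2t}+O(t^{-2})<0.
$$
In the game of Lemma \ref{lm:4.1}, the value $\varepsilon=0$ gives stationary shares $\bar u$. A small $\varepsilon>0$ gives a path with $u^k-\bar u=z^k(u^0-\bar u)$ for all $k$. The ratio of the left side of \eqref{eq:5.1} to its right side is $|z|^{2t}|z-1|^2S_t(\gamma)$. Since $S_t(\gamma)\sim t(1+\gamma)/(1-\gamma)$, this ratio tends to $c\exp(-1)$ as $t\to\infty$. \QED

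Myopic players facing the parameter $(1-\gamma)\tau$ have the same stationary states, and for them the denominator in \eqref{eq:5.1} is $t+1$. Common foresight therefore reduces the worst-case squared residual, for large $t$, by a factor of order $(1+\gamma)/(1-\gamma)$. This factor tends to $2l-1$ as $\beta\to1$. Moreover, $S_t(\gamma)\geq\gamma^t(t+1)^2$. So when there are many patient players, the bound on the residual decays like $1/t$, instead of $1/\sqrt t$, during the first $1/(1-\gamma)$ rounds.

\end{document}
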